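# On Certifying the Optimal Interlayer Alignment of Compressible Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barsbey, Ribeiro, Şimşekli and Birdal bound the Lipschitz constant of a compressible ReLU network by a product of layer terms and alignment terms, one for each pair of adjacent layers. Their bound has no tightness guarantee, and it can be loose by a constant factor in every layer. So can the semidefinite bound LipSDP. We show that under their compressibility assumptions the best possible per-layer alignment can be certified to within any $\eta>0$, in time polynomial in depth and width, with a degree that depends neither on $\eta$ nor on the compressibility. The result covers neuron compressibility under $\ell_\infty$ attacks and spectral compressibility under $\ell_2$ attacks. Layers may have full rank, and their tails need not be small. Truncating the layers cannot give this guarantee, because arbitrarily small tails can determine the answer. The running time is doubly exponential in $1/\eta$, and we prove that this is unavoidable under the Exponential Time Hypothesis (ETH).

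## 1 Introduction

Networks meant for pruning or low-rank approximation are trained so that a few neurons or singular directions carry much of each layer. A robustness guarantee for such a network should be able to use this structure. The usual guarantee is an upper bound on the Lipschitz constant, and the simplest one is the product of the layer norms. It is tight only if every layer passes its most amplified direction on to the most sensitive direction of the next.

Barsbey et al. (2025, Theorem 3.2), building on Scaman & Virmaux (2018), correct the product with *interlayer alignment* terms. Each term compares the dominant parts of two adjacent layers and adds a remainder for their tails. The result is interpretable, but nothing relates it to the best correction available. Semidefinite certificates (Fazlyab et al., 2019) treat all layers together, but their relaxation error does not vanish on compressible networks.

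In this work, we determine how accurately the best correction can be certified. Our contributions are:

1. We give a **Lipschitz bound whose per-layer alignment is within $\eta$ of optimal**, for every neuron-compressible or spectrally compressible network of any depth and width (Theorem 3.2). Optimal means smallest among all bounds that hold whatever the biases are.
2. We derive a **two-sided bound on the worst-case adversarial robustness gap** (Corollary 3.3).
3. We show that **pairwise alignment, truncation and LipSDP each lose a constant per layer** on compressible networks. On these examples our bound is exponentially better in the depth (Proposition 4.1).
4. We prove a **nearly matching lower bound on the running time** (Theorem 4.2).

## 2 Setup

**Notation.** Throughout, $p\in\{2,\infty\}$, $p^*$ is the dual exponent and $B_p$ is the unit ball of $\ell_p^h$. For a matrix, $\|W\|_p$ is the $\ell_p\to\ell_p$ operator norm. We write $u\circ v$ for the entrywise product. Absolute values, square roots and inequalities of vectors are also entrywise. A *mask* is a diagonal matrix with entries in $\{0,1\}$, and $\mathcal D$ is the set of masks.

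**Neural networks.** The encoder has $\lambda$ layers of width $h$:
$$\Phi(x)=\phi\big(W^\lambda\cdots\phi(W^1x+b^1)\cdots+b^\lambda\big),$$
where $\phi$ is the ReLU and every $W^l\ne0$. Narrower layers are padded with zeros. Zero biases are allowed.

**Lipschitz continuity.** Let $L^p_\Phi$ be the Lipschitz constant of $\Phi$ in $\ell_p$, and put
$$P_p=\prod_{l=1}^\lambda\|W^l\|_p,\qquad \Lambda_p=\max_{D^1,\dots,D^\lambda\in\mathcal D}\|D^\lambda W^\lambda\cdots D^1W^1\|_p,\qquad \alpha_p=\Big(\frac{\Lambda_p}{P_p}\Big)^{1/\lambda}.$$
The quantity $\Lambda_p$ is known as the formal global Lipschitz constant (Wang et al., 2022). It equals the maximum of $L^p_\Phi$ over the biases (Lemma A.1). Thus $\alpha_p\in[0,1]$ is the smallest $A\ge0$ for which $L^p_\Phi\le P_pA^\lambda$ holds for all biases. We call it the *optimal alignment*.

**Structured compressibility.** Following Barsbey et al., a vector $s$ is $(q,k,\epsilon)$-compressible if zeroing all but its $k$ largest entries changes it by at most $\epsilon\|s\|_q$ in $\ell_q$. The *profile* $s_1\ge s_2\ge\cdots$ of a layer consists of its row $\ell_1$ norms when $p=\infty$, and of its singular values when $p=2$. Compressibility of these two profiles is called neuron and spectral compressibility, respectively. In both cases $s_1=\|W\|_p$.

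We need only a weaker condition. The *effective size* of a layer is $\sum_i s_i^2/s_1^2$, which for $p=2$ is the stable rank. If $s$ is $(1,k,\epsilon)$-compressible with $\epsilon<1$, then
$$\sum_i \frac{s_i^2}{s_1^2}\le\frac{\|s\|_1}{s_1}\le\frac{k}{1-\epsilon}.\tag{1}$$

**Risk and adversarial robustness.** A binary classifier has logit $g(x)=\langle C,\Phi(x)\rangle+b^0$ with $C\neq0$, and loss $f(x,y)=\log(1+e^{-yg(x)})$ for $y=\pm1$. Its robustness gap at attack budget $\delta$ is
$$\Delta_p^{\rm adv}=\mathbb E\Big[\max_{\|a\|_p\le\delta}f(x+a,y)-f(x,y)\Big].$$

**Running time.** We count arithmetic operations and charge $\mathrm{poly}(h)$ for a singular value decomposition (SVD). Convex programs are solved only to stated tolerances.

## 3 Near-optimal adversarial robustness bounds

**The existing bound.** Let $W_k^l$ keep the $k$ largest rows of $W^l$ when $p=\infty$, and let it be the truncated SVD $U_k^l\Sigma_k^l(V_k^l)^\top$ when $p=2$. Put $\tau_l=s^l_{k+1}/s^l_1$. The alignment terms of Barsbey et al. are
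$$A_\infty(l)=\max_{D\in\mathcal D}\frac{\|W_k^{l+1}DW_k^l\|_\infty}{s_1^{l+1}s_1^l}+\tau_l+\tau_{l+1}+\tau_l\tau_{l+1},$$
$$A_2(l)=\max_{D\in\mathcal D}\frac{\big\|(\Sigma_k^{l+1})^{1/2}(V_k^{l+1})^\top DU_k^l(\Sigma_k^l)^{1/2}\big\|_2}{(s_1^{l+1}s_1^l)^{1/2}}+\sqrt{\tau_l}+\sqrt{\tau_{l+1}}+\sqrt{\tau_l\tau_{l+1}}.$$
The proof of their Theorem 3.2 shows that
$$L^p_\Phi\le\Lambda_p\le P_p\prod_l A_p(l).\tag{2}$$
The product runs over all $l<\lambda$ when $p=2$, and over a set of non-consecutive indices when $p=\infty$. They then bound each factor of $P_p$ using compressibility and the Frobenius norm. That last substitution can also be made in our upper bounds, so we keep $P_p$.

**Motivating observation.** It is tempting to compute $\Lambda_p$ for the compressed network and treat the tails as a small error. But $\Lambda_p/P_p=\alpha_p^\lambda$ is exponentially small whenever $\alpha_p$ is bounded away from one. The signal that finally matters may then be a minute part of a hidden representation, and it may lie entirely in a tail. What compressibility does imply is that a signal shrinks sharply each time it passes through a tail. A signal that matters can therefore do so in only a small fraction of the layers, and we can afford a crude approximation at each such passage.

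**Compressibility-based Lipschitz bounds.** Compressibility enters through the following standard covering estimate, whose count does not involve the width.

**Lemma 3.1.** *Let $\|W\|_p=1$, let $W$ have effective size at most $r$, and let $\rho\in(0,1)$. One can list at most $M=(17/\rho)^{4r/\rho^2}$ points, in time $M\cdot\mathrm{poly}(h)$, such that every point of $WB_p$ is within $\ell_p$ distance $\rho$ of the list.*

Our main result replaces the product of alignment terms in (2).

**Theorem 3.2.** *Let $\eta\in(0,1]$, and suppose that every layer has effective size at most $r$. A deterministic algorithm with running time*
$$\exp\!\big(r\,(2/\eta)^{O(1/\eta)}\big)\cdot\mathrm{poly}(\lambda,h)$$
*computes a number $\hat A_p$ such that*
$$\alpha_p\le\hat A_p\le\alpha_p+\eta.\tag{3}$$
*The implied constant and the polynomial are absolute. In particular, taking $r=k/(1-\epsilon)$:*

**(a) Neuron compressibility:** *If the row $\ell_1$ norms of every layer are $(1,k,\epsilon)$-compressible, then*
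$$P_\infty(\hat A_\infty-\eta)_+^\lambda\ \le\ \max_{\text{biases}}L^\infty_\Phi\ \le\ P_\infty\hat A_\infty^\lambda.$$

**(b) Spectral compressibility:** *If the singular values of every layer are $(1,k,\epsilon)$-compressible, then*
$$P_2(\hat A_2-\eta)_+^\lambda\ \le\ \max_{\text{biases}}L^2_\Phi\ \le\ P_2\hat A_2^\lambda.$$

The parameter $\epsilon$ may be any constant below one, and the error $\eta$ is chosen independently of it. No condition is placed on the spread of the dominant terms or on compressibility within rows.

By (3), every bound $P_pA^\lambda$ that is valid for all biases satisfies $\hat A_p\le A+\eta$. This includes (2), SeqLip, LipSDP and the bounds of Combettes & Pesquet (2020). Their per-layer factors can therefore undercut ours by at most $\eta$. Section 4 shows that the first three can exceed ours by a constant.

The theorem also determines the worst-case robustness gap, for which Barsbey et al. (Corollary 3.3) give an upper bound.

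**Corollary 3.3.** *Under the assumptions of Theorem 3.2, append the layer $W^{\lambda+1}=e_1C^\top$ and let $\hat A_p$ be the output for the extended network. Then*
$$\delta\|C\|_{p^*}P_p\,(\hat A_p-\eta)_+^{\lambda+1}\ \le\ \sup\Delta_p^{\rm adv}\ \le\ \delta\|C\|_{p^*}P_p\,\hat A_p^{\lambda+1},$$
*where the supremum is over biases and data distributions.*

**Outline of the construction.** We propagate a list of convex sets through the network. Each set has a *level* $j$, and its elements have norm at most $\kappa^j$ for a very small constant $\kappa$. After each layer, Lemma 3.1 lets us choose boundedly many representatives per level. What the representatives miss is enclosed in semidefinite sets and moved to level $j+1$. Such a move overstates the signal by a factor $\Gamma$, but $1/\kappa$ is a large power of $\Gamma$, so the accumulated overstatement is a small power of $P_p/\Lambda_p$.

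The main difficulty is to keep the list short. One residual set for each pair of an old set and a representative would make it grow exponentially with depth. We instead split each residual coordinatewise into a part dominated by the image of the old set and a part dominated by the representative. The list then grows additively.

## 4 Separations and lower bounds

**Comparison across methods.** The LipSDP value (Fazlyab et al., 2019, with one multiplier per neuron) is the infimum of all $K\ge0$ for which there are $t_{l,i}\ge0$ such that
$$\|z^\lambda\|_2^2+\sum_{l,i}t_{l,i}\,z_i^l\big((W^lz^{l-1})_i-z_i^l\big)\le K^2\|z^0\|_2^2\qquad\text{for all }z^0,\dots,z^\lambda\in\mathbb R^h.\tag{4}$$
The next proposition shows that three natural approaches fail to achieve (3).

**Proposition 4.1.**

**(a) Pairwise alignment:** *For every $s\in(0,1)$ and even $\lambda$, there is a network of effective size at most 2 with $P_p=1$ and $\Lambda_p=s^{\lambda/2}$, on which (2) and SeqLip are at least $s$.*

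**(b) Truncation:** *For every $k$, $t\in(0,1)$ and $\lambda\ge2$, there are two networks with $(1,k,t)$-compressible layers that have the same profiles and the same compressed layers $W_k^l$, but whose optimal alignments are $t^{1/\lambda}$ and $0$.*

**(c) LipSDP:** *For $\lambda=2m+1$, there is a network of effective size at most 3 with $\Lambda_2=3$ whose LipSDP value is at least $3(3\sqrt3/4)^m$. As $m\to\infty$, its optimal alignment tends to $3^{-3/4}<0.44$, while the per-layer factor of LipSDP is at least $1/2$.*

In (b), $t^{1/\lambda}\to1$ as the depth grows. So a method that discards the tails, or remembers only their size, can be wrong about $\alpha_p$ by a constant however small the tails are.

**Limits of certification.** ETH asserts that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$ (Impagliazzo & Paturi, 2001).

**Theorem 4.2.** *Assume ETH and fix $p\in\{2,\infty\}$. There is $c>0$ such that no deterministic algorithm achieves (3) in either of the following running times.*

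**(a)** *$\exp(2^{c/\eta})\,\mathrm{poly}(\lambda,h)$, even if every layer is $(1,1,\epsilon)$-compressible for an arbitrarily small fixed $\epsilon>0$.*

**(b)** *$\exp(r^c)\,\mathrm{poly}(h)$, even if $\lambda=2$ and $\eta=c$.*

Part (a) matches Theorem 3.2 up to a factor $O(\log(2/\eta))$ in the top exponent. Part (b) shows that the compressibility assumption cannot be dropped. Together, the two theorems nearly determine what polynomial time can achieve.

**Corollary 4.3.** *Fix $r\ge2$ and let $n=\lambda h$. For networks of effective size at most $r$, (3) can be achieved in time polynomial in $n$ with*
$$\eta=O\Big(\frac{\log\log\log n}{\log\log n}\Big).$$
*Under ETH, it cannot be achieved in polynomial time with $\eta=c'/\log\log n$, for some $c'>0$.*

## 5 Related work

**Lipschitz certificates.** Scaman & Virmaux (2018) relax the Lipschitz constant to a maximum over masks. They split this maximum across adjacent layers to obtain SeqLip, and bound each factor using the leading singular vectors. Combettes & Pesquet (2020) study the same maximum through averaged operators. Xu & Sivaranjani (2024) and Syed & Hu (2025) make LipSDP scalable by constructing feasible points, so their values are no smaller than its optimum.

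**Approximation and hardness.** For two-layer networks with scalar output, Wang et al. (2022) approximate $\Lambda_\infty$ within Grothendieck's constant and $\Lambda_2$ within $\sqrt{\pi/2}$. They also prove hardness by way of Max-Cut, the problem we reduce from. Froese et al. (2025) give a fixed-parameter approximation algorithm for the corresponding problem on low-dimensional zonotopes. They also show that the true Lipschitz constant of a given three-layer network is hard to approximate within any factor, which is why we take $\Lambda_p$ as the benchmark.

**Techniques.** Propagating finitely many representatives is familiar from algorithms for the joint spectral radius in fixed dimension (Protasov, 1996). Lemma A.2 is the Riesz decomposition property. Lemma A.3 is an instance of Krivine's (1974) lattice form of Grothendieck's inequality. The trade between two norms in (9) follows the interpolation theory of compact operators (Krasnosel'skii, 1960; Cwikel, 1992).

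**Comparison to previous research.** The closest work is Barsbey et al. (2025), from which we take the two notions of compressibility and the form of the bound. Their estimate is one-sided, and they evaluate its alignment terms by a greedy search. The approximation guarantees above concern two layers, and they either lose a fixed constant or require low dimension. To our knowledge, Theorem 3.2 is the first guarantee of arbitrarily small per-layer error, in time polynomial in both depth and width, for full-rank compressible networks.

## 6 Conclusion and future work

Structured compressibility makes the optimal alignment of a deep network certifiable to any fixed accuracy, with a cost in the accuracy that is essentially the best possible under ETH. The resulting estimate limits the network's sensitivity and also guarantees that nearly the same per-layer sensitivity occurs for suitable biases.

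**Future work.** The constants in our algorithm are too large for practical use, and we report no experiments. It would be useful to know how few representatives suffice for trained networks. It also remains open whether the logarithmic factor between Theorems 3.2 and 4.2(a) can be removed.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- M. Barsbey, A. H. Ribeiro, U. Şimşekli, T. Birdal. On the interaction of compressibility and adversarial robustness. arXiv:2507.17725, 2025.
- P. L. Combettes, J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM J. Math. Data Sci.*, 2020.
- M. Cwikel. Real and complex interpolation and extrapolation of compact operators. *Duke Math. J.*, 1992.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
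- V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, 2025.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 2001.
- M. A. Krasnosel'skii. On a theorem of M. Riesz. *Soviet Math. Dokl.*, 1960.
- J.-L. Krivine. Théorèmes de factorisation dans les espaces réticulés. *Séminaire Maurey–Schwartz*, 1974.
- J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
- V. Yu. Protasov. The joint spectral radius and invariant sets of linear operators. *Fundam. Prikl. Mat.*, 1996.
- K. Scaman, A. Virmaux. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.
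- U. Syed, B. Hu. Improved scalable Lipschitz bounds for deep neural networks. arXiv:2503.14297, 2025.
- Z. Wang, G. Prakriya, S. Jha. A quantitative geometric approach to neural-network smoothness. *NeurIPS*, 2022.
- Y. Xu, S. Sivaranjani. ECLipsE: Efficient compositional Lipschitz constant estimation for deep neural networks. *NeurIPS*, 2024.

## Appendix A. Proofs

### A.1 Auxiliary results

The first lemma is well known.

**Lemma A.1.** *We have $L^p_\Phi\le\Lambda_p$ for all biases. For any masks and any $\delta>0$, there are biases for which $\Phi$ is affine on $\delta B_p$ with linear part $D^\lambda W^\lambda\cdots D^1W^1$. Hence $\max_{\text{biases}}L^p_\Phi=\Lambda_p$.*

*Proof.* For any $u,u'$ we have $\phi(u)-\phi(u')=D(u-u')$ with $D$ diagonal and entries in $[0,1]$. So $\Phi(x)-\Phi(x')=D^\lambda W^\lambda\cdots D^1W^1(x-x')$ for such matrices. The norm of this product is convex in each $D^l$, so its maximum is attained at masks.

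For the second claim, choose the biases layer by layer so that each pre-activation at $x=0$ is $T$ where the mask is 1 and $-T$ where it is 0. For large $T$, no pre-activation changes sign on $\delta B_p$. ∎

**Lemma A.2.** *If $|w|\le a+b$ with $a,b\ge0$, then $w=w'+w''$ with $|w'|\le a$, $|w''|\le b$ and $|w'|,|w''|\le|w|$.*

*Proof.* Take $w'_i=w_ia_i/(a_i+b_i)$ and $w''_i=w_ib_i/(a_i+b_i)$, both zero if $a_i+b_i=0$. ∎

For $0\le l\le\lambda$, define the seminorm
$$N_l(u)=\max_{D^l,\dots,D^\lambda\in\mathcal D}\|D^\lambda W^\lambda\cdots D^{l+1}W^{l+1}D^lu\|_p.$$
These seminorms appear only in the analysis. The algorithm never evaluates them. From the definition,
$$N_0(u)\le\Lambda_p\|u\|_p,\qquad N_\lambda(u)=\|u\|_p,\qquad N_{l+1}(W^{l+1}u)\le N_l(u),\qquad N_l(Du)\le N_l(u).\tag{5}$$
The last inequality holds for masks, and by convexity for every diagonal $D$ with entries in $[0,1]$.

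We use Grothendieck's inequality with Krivine's (1979) bound $K_G<1.8$. For a real matrix $(a_{im})$ and unit vectors $f_m$ in a Euclidean space, it states that
$$\sum_i\Big\|\sum_m a_{im}f_m\Big\|_2\le K_G\max_{\sigma\in\{\pm1\}^h}\sum_i\Big|\sum_m a_{im}\sigma_m\Big|.$$

**Lemma A.3.** *Let $W=W^{l+1}$ and $z\in\mathbb R^h$, and let $X\succeq0$ have diagonal $z\circ z$. If $|u|\le\sqrt{\operatorname{diag}(WXW^\top)}$, then $N_{l+1}(u)\le7.2\,N_l(z)$.*

*Proof.* Since $N_{l+1}$ is a seminorm, there is $y$ with $\langle y,u\rangle=N_{l+1}(u)$ and $|\langle y,w\rangle|\le N_{l+1}(w)$ for all $w$. Given $w$, let $D$ select the coordinates where $y_iw_i\ge0$. By (5),
$$\sum_i|y_iw_i|=\langle y,Dw\rangle-\langle y,(I-D)w\rangle\le2N_{l+1}(w).$$
Write $X$ as the Gram matrix of vectors $z_mf_m$ with $\|f_m\|_2=1$. Grothendieck's inequality with $a_{im}=y_iW_{im}z_m$ gives
$$N_{l+1}(u)\le\sum_i|y_i|\Big\|\sum_mW_{im}z_mf_m\Big\|_2\le K_G\max_\sigma\sum_i\big|y_i\,(W(\sigma\circ z))_i\big|\le2K_G\max_\sigma N_l(\sigma\circ z).$$
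A diagonal sign matrix is a difference of two masks, so $N_l(\sigma\circ z)\le2N_l(z)$. Finally, $4K_G<7.2$. ∎

### A.2 Main results

**Proof of Lemma 3.1.** Let $m$ be the number of indices with $s_i>\rho/2$. Then $1\le m\le4r/\rho^2$.

For $p=\infty$, each coordinate of a point of $WB_\infty$ is bounded by the $\ell_1$ norm of its row. Round the coordinates of the $m$ largest rows toward zero to multiples of $\rho$, and set the others to zero. The error is at most $\rho$, and there are at most $(3/\rho)^m$ outcomes.

For $p=2$, project onto the $m$ leading left singular vectors, with error at most $\rho/2$. Round the $m$ coefficients toward zero to multiples of $\rho/(2\sqrt m)$, with a further error of at most $\rho/2$. The integer multipliers have $\ell_1$ norm at most $2m/\rho$. We list all such integer vectors. Their number is at most
$$2^m\binom{\lfloor2m/\rho\rfloor+m}{m}\le\big(2e(1+2/\rho)\big)^m\le(17/\rho)^m.\qquad∎$$

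**Proof of Theorem 3.2.** Parts (a) and (b) follow from (1), (3) and Lemma A.1, so we prove (3). Rescaling a layer does not change $\alpha_p$. Assume therefore that $\|W^l\|_p=1$ for all $l$, so that $N_l(u)\le\|u\|_p$. Set
$$\gamma=\frac1{\lceil8/\eta\rceil},\qquad\Gamma=\frac8\gamma,\qquad\kappa=\Gamma^{-1/\gamma},\qquad\rho=\frac{\gamma\kappa}3,\qquad\xi=\frac{\kappa^\lambda}{2h},\qquad\Lambda'=\max(\Lambda_p,\gamma^\lambda).$$
Note that $\kappa\le\gamma\le1/8$ and $\Lambda'\le1$. The parameter $\xi$ serves only to keep the convex programs well conditioned.

*Step 1: cells.* For $v\in\mathbb R^h$, let $[v]=\{d\circ v:d\in[0,1]^h\}$. For a nonempty compact convex $G\subset\mathbb R^h_+$ and an integer $j\ge0$, let
$$\mathcal R_j(G)=\big\{u:\ \|u\|_p\le\kappa^{j+1},\ \ u\circ u\le\gamma^{-2}g+\xi^2\mathbf 1\text{ for some }g\in G\big\}.$$
A *cell* is a set of the form $B_p$, $[v]$ or $\mathcal R_j(G)$. Every cell $S$ is compact and closed under masks.

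The set $Q_S=\{u\circ u:u\in S\}$ is convex and downward closed in $\mathbb R^h_+$. Indeed, for $p\in\{2,\infty\}$ a bound on $\|u\|_p$ is a system of linear constraints on $u\circ u$. Every cell is also convex. This is clear for $[v]$. In the other cases $S=\{u:u\circ u\in Q_S\}$, and $u\mapsto u\circ u$ is convex in each coordinate.

*Step 2: the algorithm.* We build lists $\mathcal S_0,\dots,\mathcal S_\lambda$ of cells. Each cell in $\mathcal S_l$ carries a level in $\{0,\dots,l\}$. The list $\mathcal S_0$ consists of $B_p$, at level 0.

Given $\mathcal S_l$, put $W=W^{l+1}$ and let $\mathcal N$ be the list from Lemma 3.1 for $W$ and $\rho$. For each level $j$ and each $c\in\mathcal N$, do the following. For every cell $S\in\mathcal S_l$ of level $j$, find $z\in S$ that minimizes $\|Wz-\kappa^jc\|_p$ to additive accuracy $\rho\kappa^j$. If any of the values found is at most $2\rho\kappa^j$, choose one such $z$ and call $v=Wz$ a *representative* of level $j$. Each pair $(j,c)$ thus yields at most one representative.

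The list $\mathcal S_{l+1}$ consists of:

1. the cell $[v]$, at level $j$, for each representative $v$ of level $j$;
2. the cell $\mathcal R_j(\{v\circ v\})$, at level $j+1$, for each such $v$;
3. the cell $\mathcal R_j(G_S)$, at level $j+1$, for each $S\in\mathcal S_l$ of level $j$, where
$$G_S=\{\operatorname{diag}(WXW^\top):X\succeq0,\ \operatorname{diag}X\in Q_S\}.$$

Let $R$ be the largest norm of a point in a cell of $\mathcal S_\lambda$. We compute $\hat R\in[R,R+\gamma^{\lambda+1}]$ and output
$$\hat A_p=(1+2\gamma)\hat R^{1/\lambda}.$$

*Step 3: two bounds on every cell.* We claim that every $u$ in a level-$j$ cell of $\mathcal S_l$ satisfies
$$\|u\|_p\le\kappa^j,\qquad N_l(u)\le\Gamma^j\Lambda'.\tag{6}$$
For $l=0$ this follows from (5). Suppose it holds for $l$.

A point of a cell of type 1 has the form $DWz$, where $z$ lies in a level-$j$ cell of $\mathcal S_l$ and $D$ is diagonal with entries in $[0,1]$. It inherits both bounds, by $\|W\|_p=1$ and (5).

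Now let $u$ lie in a cell of type 2 or 3. The bound $\|u\|_p\le\kappa^{j+1}$ holds by definition. Moreover,
$$|u|\le\gamma^{-1}\sqrt{\operatorname{diag}(WXW^\top)}+\xi\mathbf 1$$
for some $X\succeq0$ with diagonal $z\circ z$, where $z$ lies in a level-$j$ cell of $\mathcal S_l$. For type 2, where $v=Wz$, take $X=zz^\top$. Split $u$ by Lemma A.2, apply Lemma A.3 to the first part, and bound the second part by its norm. Since $h\xi\le\gamma^\lambda/2\le\Lambda'/2$, we obtain
$$N_{l+1}(u)\le\frac{7.2}\gamma\,\Gamma^j\Lambda'+h\xi\le\Gamma^{j+1}\Lambda'.$$
This proves (6).

*Step 4: validity.* Let $\mathcal K_l$ be the convex hull of the cells in $\mathcal S_l$. We show that
$$DW^{l+1}\mathcal K_l\subset(1+2\gamma)\mathcal K_{l+1}\qquad\text{for every mask }D.\tag{7}$$
Let $z$ lie in a cell $S\in\mathcal S_l$ of level $j$. By (6), $Wz\in\kappa^jWB_p$, so some $c\in\mathcal N$ has $\|Wz-\kappa^jc\|_p\le\rho\kappa^j$. The program for $S$ and $c$ then returns a value of at most $2\rho\kappa^j$. Hence the pair $(j,c)$ yields a representative $v$, possibly coming from another cell.

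The residual $w=Wz-v$ satisfies
$$\|w\|_p\le3\rho\kappa^j=\gamma\kappa^{j+1},\qquad|w|\le|Wz|+|v|.$$
Lemma A.2 gives $w=w'+w''$ with $|w'|\le|Wz|$, $|w''|\le|v|$ and $\|w'\|_p,\|w''\|_p\le\gamma\kappa^{j+1}$. Taking $X=zz^\top$ shows that $(Wz)\circ(Wz)\in G_S$. Therefore
$$Wz=v+\gamma\,\frac{w'}\gamma+\gamma\,\frac{w''}\gamma,\qquad v\in[v],\quad\frac{w'}\gamma\in\mathcal R_j(G_S),\quad\frac{w''}\gamma\in\mathcal R_j(\{v\circ v\}).\tag{8}$$
These three cells belong to $\mathcal S_{l+1}$ and are closed under masks. So $DWz\in(1+2\gamma)\mathcal K_{l+1}$, and (7) follows by convexity.

Iterating (7) from $\mathcal K_0=B_p$ gives $\Lambda_p\le(1+2\gamma)^\lambda R$. Hence $\alpha_p\le\hat A_p$.

*Step 5: tightness.* At the last layer $N_\lambda=\|\cdot\|_p$, so both inequalities in (6) bound the norm. Since $\kappa^\gamma=1/\Gamma$, every $u$ in a level-$j$ cell of $\mathcal S_\lambda$ satisfies
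$$\|u\|_p\le(\kappa^j)^\gamma(\Gamma^j\Lambda')^{1-\gamma}\le(\Lambda')^{1-\gamma}.\tag{9}$$
Also $\gamma^\lambda\le\Lambda'\le(\Lambda')^{1-\gamma}$, so $\hat R\le(1+\gamma)(\Lambda')^{1-\gamma}$.

Put $a=\max(\alpha_p,\gamma)=(\Lambda')^{1/\lambda}\le1$. The weighted AM–GM inequality gives $a^{1-\gamma}\le a+\gamma\le\alpha_p+2\gamma$. Consequently,
$$\hat A_p\le(1+2\gamma)(1+\gamma)\,a^{1-\gamma}\le a^{1-\gamma}+4\gamma\le\alpha_p+6\gamma\le\alpha_p+\eta.$$

*Step 6: running time.* Let $M=(17/\rho)^{4r/\rho^2}=\exp(r(2/\eta)^{O(1/\eta)})$. Each layer has at most $\lambda M$ representatives. Therefore $|\mathcal S_{l+1}|\le|\mathcal S_l|+2\lambda M$, and $|\mathcal S_l|\le1+2\lambda^2M$ for all $l$. Building the lists requires $O(\lambda^3M^2)$ convex programs.

To compute $\hat R$, we maximize linear functions of $q\in Q_S$ for each $S\in\mathcal S_\lambda$. These are $\sum_iq_i$ when $p=2$, and each $q_i$ when $p=\infty$. We solve to accuracy $\gamma^{2\lambda+2}$, add this tolerance to the largest value, and take the square root.

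It remains to bound the cost of one program. A cell $[v]$ is parametrized by $d\in[0,1]^h$. Any other cell is described by its own vector variable and a chain of at most $\lambda$ positive semidefinite $h\times h$ matrices, because a cell of type 3 has only one parent. If the chain ends at a cell $[v]$, substitute $X=\operatorname{diag}(v)Y\operatorname{diag}(v)$ with $Y\succeq0$ and $\operatorname{diag}Y\le\mathbf 1$.

The resulting feasible set is convex, has dimension $O(\lambda h^2)$ and has a polynomial-time separation oracle. All its coordinates lie in $[-1,1]$. It contains every tuple whose matrices lie between $0$ and $\xi^2I$ and whose vector variable has entries in $[0,\xi^2]$. It therefore contains a ball of radius $\xi^2/2$.

For such a set, the ellipsoid method (Grötschel et al., 1988) returns a feasible point of the required accuracy in time polynomial in the dimension and in the logarithms of the inverse radius and inverse accuracy. Here this is $\mathrm{poly}(\lambda,h,\log(1/\kappa))$. Multiplying by the number of programs gives the stated time. ∎

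**Proof of Corollary 3.3.** The appended layer has norm $\|C\|_{p^*}$ and effective size 1. Let $\tilde\Lambda$ be the formal Lipschitz constant of the extended network. By the proof of Lemma A.1, $g$ is $\tilde\Lambda$-Lipschitz. The logistic loss is 1-Lipschitz in the logit, so $\Delta_p^{\rm adv}\le\delta\tilde\Lambda$.

Conversely, Lemma A.1 provides biases for which $g$ is affine on $\delta B_p$, with a gradient of dual norm $\tilde\Lambda$. Put all probability mass on $(x,y)=(0,1)$ and let $b^0\to-\infty$. The slope of the loss tends to $-1$, so the gap tends to $\delta\tilde\Lambda$. Hence $\sup\Delta_p^{\rm adv}=\delta\tilde\Lambda$, and (3) completes the proof. ∎

### A.3 Separations and lower bounds

**Proof of Proposition 4.1.**

**(a)** Use $\operatorname{diag}(1,s)$ in the first $\lambda/2$ layers and $\operatorname{diag}(s,1)$ in the rest. Then $P_p=1$ and $\Lambda_p=s^{\lambda/2}$. For $k\in\{1,2\}$, each factor of (2) between equal layers is at least 1, and the factor at the middle is at least $s$. The same holds for the factors of SeqLip. These are the first terms of $A_2(l)$ with $k=h$, except that the square root is omitted for the first and last layers.

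**(b)** Take $h=k+2$ and $W^l=e_{k+1}e_{k+1}^\top$ for $l\ge2$. Let $W^1$ be $\operatorname{diag}(1,\dots,1,t,0)$ in one network and $\operatorname{diag}(1,\dots,1,0,t)$ in the other. The profiles and compressed layers agree, and $P_p=1$. The values of $\Lambda_p$ are $t$ and $0$.

**(c)** Take $h=3$. Use $J=\mathbf 1\mathbf 1^\top$ in odd layers and $I-\Pi$ in even layers, where $\Pi$ is the cyclic shift. For a mask $D'$, the vector $(I-\Pi)D'\mathbf 1$ is zero or a permutation of $(1,-1,0)$. Thus $JD(I-\Pi)D'J\in\{0,\pm J\}$, and the value $J$ occurs. It follows that $\Lambda_2=3$, while $P_2=3(3\sqrt3)^m$.

Apply (4) to the real and imaginary parts of complex vectors and add the two inequalities. This gives $\|z^\lambda\|_2\le K\|z^0\|_2$ whenever each neuron's input $u$ and output $z$ satisfy $|z-u/2|=|u|/2$, because this condition is equivalent to $\operatorname{Re}(\bar z(u-z))=0$.

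Start from $z^0=\mathbf 1$, and let $\omega$ be a primitive cube root of unity. Suppose the pre-activation of an odd layer is $a\mathbf 1$ with $a>0$; at the first layer, $a=3$. Choose the outputs $a(1+\omega^i)/2$ for $i=0,1,2$. The next pre-activations $u_i$ sum to zero and have modulus $a\sqrt3/2$. Choose the outputs $(u_i+|u_i|)/2$. The following pre-activation is then $(3\sqrt3/4)\,a\mathbf 1$. In the last layer take $z=u$.

This gives $K\ge3(3\sqrt3/4)^m$, so $(K/P_2)^{1/\lambda}\ge4^{-m/(2m+1)}\ge1/2$. Meanwhile $\alpha_2=(3\sqrt3)^{-m/(2m+1)}\to3^{-3/4}$. ∎

**Proof of Theorem 4.2.** There are constants $d$ and $\gamma_0>0$ such that approximating the maximum cut of a graph of degree at most $d$ within a factor $1+\gamma_0$ is NP-hard (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). The reduction from 3-SAT takes polynomial time. Under ETH there is therefore $c_1>0$ such that this approximation cannot be computed in time $\exp(n^{c_1})\,\mathrm{poly}(n)$ on $n$-vertex graphs.

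We may assume that $n$ is large and that no vertex is isolated. The maximum cut then has size $\mu\ge n/4$. Let $E$ be the signed vertex–edge incidence matrix. For a vertex set $S$, both $\|E^\top\mathbf 1_S\|_1$ and $\|E^\top\mathbf 1_S\|_2^2$ equal the size of its cut.

**(a)** Let $\lambda=\lceil\log_2n\rceil$. With zero padding, take
$$W^1=\begin{pmatrix}1&0\\0&n^{-3}E\end{pmatrix},\qquad W^2=e_1\,(0,\mathbf 1_n^\top),\qquad W^l=e_1e_1^\top\quad(l\ge3).$$
The absolute values of the entries of $n^{-3}E$ sum to at most $1/n$. This sum bounds both the sum of its row norms and the sum of its singular values. Every layer is thus $(1,1,1/n)$-compressible, and $P_p\le n$.

Maximizing over the first mask gives $\Lambda_\infty=n^{-3}\mu$ and $\Lambda_2=n^{-3}\sqrt\mu$. In particular, $\alpha_p\ge n^{-4/\lambda}\ge1/16$.

Fix $c_0>0$ with $e^{32c_0}<1+\gamma_0$, and set $\eta=c_0/\lambda$. Then (3) implies
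$$\Lambda_p\le P_p\hat A_p^\lambda\le(1+16\eta)^\lambda\Lambda_p\le e^{16c_0}\Lambda_p.$$
This determines $\mu$ within a factor $1+\gamma_0$. Since $2^{c/\eta}\le(2n)^{c/c_0}$, the running time in (a) is impossible when $c<c_0c_1$.

**(b)** Take $W^1=E$ and $W^2=e_1\mathbf 1_n^\top$. Then $r\le n$, $\Lambda_\infty=\mu$ and $\Lambda_2=\sqrt\mu$. Also $P_\infty\le dn$ and $P_2\le\sqrt{2dn}$, so $\alpha_p^2\ge1/(4d)$. A sufficiently small constant $\eta$ therefore determines $\mu$ within a factor $1+\gamma_0$. Take $c$ smaller than this constant and than $c_1$. ∎

**Proof of Corollary 4.3.** Take $\eta=K\log\log\log n/\log\log n$ with a sufficiently large absolute constant $K$. For large $n$, the factor $(2/\eta)^{O(1/\eta)}$ in Theorem 3.2 is at most $\sqrt{\log n}$, so the running time is polynomial.

Conversely, suppose that error $c'/\log\log n$ were achievable in polynomial time. Given $\eta$, pad the network with zeros until its width is at least $\exp(e^{c'/\eta})$. This changes neither $\alpha_p$ nor the effective sizes. We would obtain error $\eta$ in time $\exp(O(e^{c'/\eta}))\,\mathrm{poly}(\lambda,h)$. For small $c'$ this contradicts Theorem 4.2(a) with $\epsilon=1/2$, whose instances have effective size at most 2 by (1). ∎
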